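# Learning Every Source at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple-source model of Crammer, Kearns and Wortman, each of $K$ sources labels a sample with its own classifier, and a known matrix bounds the disagreement between every two of them. Their rule learns each classifier by pooling the nearest samples, so it consults one row of the matrix at a time. We ask what the rest of the matrix is worth when all $K$ classifiers are learned and their errors are averaged. It can be worth a factor of order $\log K$, and never more, and there are instances on which every nonnegative weighting of the data loses this whole factor. Our main result breaks the logarithmic barrier. For every disparity matrix, all sample sizes and every VC dimension, we determine the minimax risk within a factor $O(\sqrt{\log K})$. The upper bound comes from a learner that may flip the labels of some sources. The lower bound rounds a semidefinite program to a family of noise-free threshold classifiers. Finally, we show that empirical risk minimization is not optimal within a constant factor even with signed weights.

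**Keywords:** minimax bounds, multi-task learning, metric embeddings

## 1. Introduction

We study the problem of learning many related classifiers together. Imagine a mail provider that trains a spam filter for each of its customers. Each customer has labeled only a few messages, but the provider has a bound on how often any two customers disagree. It can train each filter on the messages of similar customers, and for any one customer this is essentially the best it can do. The provider, however, is judged by its average error, and the worst cases of different customers may be incompatible. Whether they are depends on how the *other* customers relate to one another, which is information that pooling ignores.

We work in the classification model of Crammer et al. (2008), with $K$ sources and a disparity matrix $D$. Let $R$ be the minimax average error, and let $U$ be the average of the $K$ separate minimax errors. We show that $R$ lies between $U/\log K$ and $U$ up to constants, and that both extremes occur. On a hypercube of sources, $R$ has order $1/\log K$, while empirical risk minimization (ERM) with any nonnegative weights has constant error.

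Our main result narrows this window to $O(\sqrt{\log K})$ on every instance. We give a semidefinite program whose value approximates $R$ within that factor, and a learner that attains the bound using weights of both signs. Nothing is assumed about the geometry of $D$, the sample sizes, or the relation between $K$ and the VC dimension. The lower bound already holds for linear separators.

Much earlier work treats a single target. Ben-David et al. (2010) bound the error of convex combinations of sources, and Hanneke and Kpotufe (2022) give minimax rates when the sources share an optimal classifier. Closest to our question are Even et al. (2022), who study stochastic convex optimization with a known matrix of pairwise biases. They prove matching bounds for one agent. For the average error their upper bound is the mean of the single-agent bounds, the analogue of $U$. Semidefinite programs for choosing signed weights are standard in estimation under Gaussian noise, where Juditsky and Nemirovski (2018) prove optimality within a logarithmic factor. Here a logarithmic factor would be no better than pooling, and there is no noise in which to hide a hard instance. Our passage from $\log K$ to $\sqrt{\log K}$ is modeled on the passage from Leighton and Rao (1999) to Arora et al. (2009) for sparsest cut. Like the latter we use Gaussian projections, though our argument is direct and does not invoke their theorem.

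Section 2 defines the model. Section 3 states the main theorem and proves its lower bound. Section 4 analyzes pooling, and Section 5 proves the upper bounds of the main theorem. Section 6 separates the methods on the hypercube.

## 2. The Learning Model

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{-1,1\}$ with VC dimension $d\ge1$. Let $P$ be an unknown distribution on $\mathcal X$, and put $e(f,h)=P(f\ne h)$. We write $P\phi$ for the mean of a function $\phi$, and make the usual measurability assumptions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

There are $K\ge2$ sources. Source $j$ provides $n_j\ge0$ examples $\langle x,f_j(x)\rangle$, where $f_j\in\mathcal H$ and all inputs are drawn independently from $P$. We are promised that $e(f_i,f_j)\le D(i,j)$. Taking shortest paths and truncating at 1 does not change this promise, so we assume that $D$ is a pseudometric bounded by 1. Let $B(i,r)=\{j:D(i,j)\le r\}$, let $n(B)=\sum_{j\in B}n_j$, and let $N=\sum_jn_j$.

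A probability vector $\mu$ gives the importance of each source. A learner knows $\mathcal H$, $D$ and $\mu$, sees all the samples, and outputs possibly randomized classifiers $\hat h_1,\dots,\hat h_K$. Its *risk* is $\sum_i\mu_i\,\mathrm E\,e(f_i,\hat h_i)$. Let $R(\mathcal H)$ be the minimax risk over all $P$ and $f_1,\dots,f_K$ that satisfy the promise. Let $R$ be the supremum of $R(\mathcal H)$ over classes of VC dimension $d$.

A *weighted ERM* assigns a real weight $a_{is}$ to each target $i$ and example $\langle x_s,y_s\rangle$, without looking at the labels, and outputs
$$\hat h_i\in\operatorname*{argmax}_{h\in\mathcal H}\sum_sa_{is}\,y_s\,h(x_s).$$
Ties are broken by a rule that depends only on the set of maximizers. A negative weight amounts to flipping a label. The rule of Crammer et al. (2008) uses weights 0 and 1.

Our minimax lower bounds use the class $\mathcal H_d$ on $\{1,\dots,d\}\times[0,1]$ whose members have one threshold in each of the $d$ *blocks* $\{b\}\times[0,1]$ and are positive up to that threshold. It has VC dimension $d$. We take $P$ uniform. Independently in each block, we draw a random vector $\theta\in[0,1]^K$ with $|\theta_i-\theta_j|\le D(i,j)$ and give source $j$ the threshold $\theta_j$. The promise then holds surely.

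Fix a block, let $Z$ denote all the data, and let $\theta'$ be a conditionally independent copy of $\theta$ given $Z$. On this block, $\hat h_i$ has the same expected error against $\theta_i$ as against $\theta'_i$. The triangle inequality and an average over blocks give
$$R(\mathcal H_d)\ge\tfrac12\sum_i\mu_i\,\mathrm E|\theta_i-\theta_i'|.\tag{1}$$

## 3. General Theory for Learning All Sources

We need two measures of difficulty. The first reads $D$ one row at a time.

**Definition 1** *For $\kappa>0$, the **pooling radius** $r_i(\kappa)$ is the least $r\le1$ with $r\,n(B(i,r))\ge\kappa$, or 1 if there is none. Let $U(\kappa)=\sum_i\mu_ir_i(\kappa)$.*

The definition and the triangle inequality give
$$|r_i-r_j|\le D(i,j),\qquad n(B(i,r))<\kappa/r\quad\text{for }0<r<r_i.\tag{2}$$
If $N\ge\kappa$, then also $n(B(i,r_i))\ge\kappa/r_i$. The second measure reads the whole matrix.

**Definition 2** *A **configuration** is a family of vectors $u_j$ in a Hilbert space, indexed by sources, with $\|u_j\|\le1$ and $\|u_i-u_j\|^2\le D(i,j)$. It is **$\kappa$-spread** if $\sum_jn_j\langle u_j,z\rangle^2\le\kappa\|z\|^2$ for all $z$. Let $V(\kappa)$ be the maximum of $\sum_i\mu_i\|u_i\|^2$ over $\kappa$-spread configurations.*

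This is a semidefinite program in the $K\times K$ Gram matrix. We have $V(\kappa)>0$, and $V(\kappa)=1$ if $N\le\kappa$. Rescaling shows that $V(\kappa)\le V(t\kappa)\le tV(\kappa)$ for $t\ge1$. Throughout, let
$$L=\sqrt{2\ln(4K)}.$$

**Theorem 3** *For all $D$, $\{n_j\}$, $\mu$ and $d$,*
$$\frac{V(dL)}{L}\ \lesssim\ R(\mathcal H_d)\ \le\ R\ \lesssim\ V(d\ln(2L))\ \le\ V(dL).$$
*Moreover, for every $\lambda\ge1$ there is a weighted ERM, with weights depending only on $D,\{n_j\},\mu,d$ and $\lambda$, whose risk is $\lesssim V(d\lambda)+e^{-\lambda}$ for every class of VC dimension $d$. For $\lambda=L+\ln(1/V(dL))$, its risk is*
$$\lesssim\Big(\sqrt{\log K}+\ln(1/R)\Big)R.$$

Some comments may help in reading the theorem. The vector $u_j$ stands for the part of $f_j$ that remains unknown, and the spread condition says that the sources together reveal little about any one direction. If all disparities vanish, then $V(\kappa)=\min(1,\kappa/N)$, the rate for a single pooled sample. If all off-diagonal disparities equal 1, then $V(\kappa)\asymp\sum_i\mu_i\min(1,\kappa/n_i)$, the rate for learning in isolation.

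The term $\ln(1/R)$ is the usual price of returning a member of $\mathcal H$, and is unavoidable for some classes even with one source (Bousquet et al., 2020). The lower bound also holds for linear separators through the origin in $\mathbb R^d$, $d\ge2$, since they realize $\mathcal H_{\lfloor d/2\rfloor}$ using two coordinates per block.

We prove the lower bound here and the upper bounds in Section 5.

**Proof:** (Theorem 3, lower bound) Let $u_1,\dots,u_K\in\mathbb R^K$ attain $V=V(dL)$, and put $\sigma_i=\|u_i\|$. Choose coordinates in which
$$\sum_i\mu_iu_iu_i^\top=\operatorname{diag}(m_1,\dots,m_K),\qquad m_1\ge\dots\ge m_K\ge m_{K+1}:=0.$$
Thus $\sum_tm_t=V$. Let $\Pi_t$ be the projection onto the first $t$ coordinates.

*Step 1: the thresholds.* If $\sigma_k>0$, let $t_k$ be the least $t$ with $\|\Pi_tu_k\|>\sigma_k/2$, and set
$$w_k=(u_k-\Pi_{t_k-1}u_k)/\sigma_k.$$
If $\sigma_k=0$, set $w_k=0$. In both cases $\|w_k\|\le1$ and $\langle w_k,u_k\rangle\ge3\sigma_k/4$.

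Let $\eta\le1/300$ be a positive constant to be fixed later. Let $g$ be a standard Gaussian vector in $\mathbb R^K$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Define
$$\theta_i=\frac12+\max_k\Big\{\eta\,\sigma_k^2\operatorname{clip}\Big(\frac{\langle w_k,g\rangle}{L}\Big)-D(i,k)\Big\}.$$
Then $|\theta_i-1/2|\le\eta$, and $|\theta_i-\theta_j|\le D(i,j)$ by the triangle inequality. Hence (1) applies.

Call $k$ *relevant* to $i$ if $D(i,k)\le\eta(\sigma_i^2+\sigma_k^2)$. Comparison with the term $k=i$ shows that only relevant $k$ can attain the maximum. For such $k$ we have $\|u_k-u_i\|\le\sqrt\eta\,(2\sigma_i+\|u_k-u_i\|)$, and therefore
$$\|u_k-u_i\|\le\frac{\sigma_i}8,\qquad\frac78\sigma_i\le\sigma_k\le\frac98\sigma_i,\qquad\langle w_k,u_i\rangle\ge\frac{\sigma_i}2.\tag{3}$$
Put $s_i=\eta\sigma_i^2/L$. By (3), $\theta_i$ is a $2s_i$-Lipschitz function of $g$. The Gaussian Poincaré inequality gives
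$$\operatorname{Var}\theta_i\le4s_i^2.\tag{4}$$

*Step 2: each threshold is correlated with its own projection.* For $\sigma_i>0$ let $\xi_i=\langle u_i,g\rangle/\sigma_i$, a standard normal variable. Almost everywhere, the derivative of $\theta_i$ in the direction $u_i/\sigma_i$ equals that of a maximizing term. By (3), this derivative is nonnegative, and it is at least $s_i/3$ if no term is clipped. Some term is clipped with probability at most $2Ke^{-L^2/2}=1/2$. Gaussian integration by parts now gives
$$\mathrm E[\theta_i\xi_i]\ge s_i/6.\tag{5}$$

*Step 3: the data say little about the first $t$ coordinates.* Let $J_t=\{j:\|\Pi_tu_j\|>\sigma_j/4\}$. If $j\notin J_t$ and $k$ is relevant to $j$, then (3) gives $\|\Pi_tu_k\|\le3\sigma_j/8\le\sigma_k/2$, so $\Pi_tw_k=0$. Thus $\theta_j$ does not depend on $\Pi_tg$ at all. This exact independence is the purpose of truncating $u_k$, since noise-free labels could expose even a weak dependence.

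Let $W$ consist of all the inputs, the vector $g-\Pi_tg$, and the Gaussian vectors of the other blocks. Since $W$ is independent of $\Pi_tg$, the mutual information $I(\Pi_tg;Z)$ is at most the sum of the entropies of the labels given $W$. A label is determined by $W$ unless its source is in $J_t$ and its input falls in our block. Writing $H_2$ for binary entropy, we obtain
$$I(\Pi_tg;Z)\le\sum_{j\in J_t}\frac{n_j}d\int_0^1H_2\big(\Pr[\theta_j\ge x]\big)\,dx.$$
We have $H_2(p)\lesssim\min(p,1-p)^{2/3}$. By (4) and Chebyshev's inequality, the integrand is $\lesssim\min\{1,(s_j/|x-\mathrm E\theta_j|)^{4/3}\}$, so the integral is $\lesssim s_j$. The definition of $J_t$ and the spread condition give
$$I(\Pi_tg;Z)\lesssim\frac{\eta}{dL}\sum_{j\in J_t}n_j\sigma_j^2\le\frac{16\eta}{dL}\sum_jn_j\|\Pi_tu_j\|^2\le16\eta t.$$

A distribution with mean $z$ has relative entropy at least $\|z\|^2/2$ with respect to the standard Gaussian. Apply this to the posterior of $\Pi_tg$, and put $\bar g=\mathrm E[g\mid Z]$. We get $\mathrm E\|\Pi_t\bar g\|^2\le C\eta t$ for all $t$, where $C$ is universal. Let $\beta_i=(\mathrm E(\mathrm E[\xi_i\mid Z])^2)^{1/2}$, with $\beta_i=0$ if $\sigma_i=0$. Summation by parts gives
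$$\sum_i\mu_i\sigma_i^2\beta_i^2=\sum_tm_t\,\mathrm E\bar g_t^2=\sum_t(m_t-m_{t+1})\,\mathrm E\|\Pi_t\bar g\|^2\le C\eta V.\tag{6}$$

*Step 4: the risk.* Let $\sigma_i>0$ and $X_i=\theta_i-\theta_i'$. Conditional independence and (4) give
$$\mathrm E[\theta_i'\xi_i]=\mathrm E\big[(\theta_i'-\mathrm E\theta_i)\,\mathrm E[\xi_i\mid Z]\big]\le2s_i\beta_i.$$
By (5), $\mathrm E[X_i\xi_i]\ge s_i(1/6-2\beta_i)$. On the other hand, two applications of Cauchy–Schwarz give
$$(\mathrm E|X_i\xi_i|)^2\le\mathrm E|X_i|\,(\mathrm EX_i^2)^{1/2}(\mathrm E\xi_i^4)^{1/2}\le7s_i\,\mathrm E|X_i|.$$
Since $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$, it follows that $\mathrm E|X_i|\ge s_i(1/72-4\beta_i^2)/7$. By (1) and (6),
$$R(\mathcal H_d)\ge\frac{\eta}{14L}\Big(\frac1{72}-4C\eta\Big)V.$$
A sufficiently small constant $\eta$ completes the proof. ■

## 4. Simple Bounds Using Pooling

We next determine how much can be lost by treating the targets separately. The following lemma is close to results of Long (1999) on drifting targets. We include a proof because our examples are not identically distributed.

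**Lemma 4** *Let $f\in\mathcal H$. Given $M\ge1$ independent examples $\langle x_s,f_s(x_s)\rangle$, where $x_s\sim P$ and the $f_s$ are arbitrary classifiers with $e(f,f_s)\le\rho$, there is a learner with $\mathrm E\,e(f,\hat h)\lesssim\rho+d/M$.*

**Proof:** Haussler et al. (1994) show that the subgraph of the cube $\{-1,1\}^M$ induced by a set of VC dimension $v$ has an orientation with all out-degrees at most $v$.

Given a sequence of $M$ inputs, let $Y_t$, for $t\ge0$, be the set of labelings within Hamming distance $2^td$ of a labeling by $\mathcal H$. If $Y_t$ shatters $v$ coordinates, then Sauer's lemma gives $2^v\le\big(\sum_{l\le2^td}\binom vl\big)^2$, which forces $v\le10\cdot2^td$. Orient each edge of the cube as it is oriented in the first $Y_t$ containing both its ends. A labeling at distance $k$ from $\mathcal H$ has all its edges inside $Y_t$ once $2^td\ge k+1$. Summing a geometric series, its out-degree is at most $40(k+d)$.

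To classify $x$, choose $s$ uniformly and substitute $x$ for $x_s$. The other labels specify an edge, and we predict according to its head. The prediction differs from $f_s(x)$ exactly when this edge points away from the true labeling. The substituted sequence has the same law for every $s$, and $\mathrm Ek\le\rho M$, so this has probability at most $40(\rho+d/M)$. Passing from $f_s$ to $f$ adds at most $\rho$. ■

**Theorem 5** *We have $U(d)/\log K\lesssim R(\mathcal H_d)\le R\lesssim U(d)$. If $\mu$ is concentrated on one source $i$, then $R\asymp r_i(d)$.*

Thus $U(d)$ is, up to constants, the average of the $K$ separate minimax risks.

**Proof:** Write $r_i=r_i(d)$. For the upper bound, apply Lemma 4 to the examples from $B(i,r_i)$ whenever $r_i<1$.

For the lower bounds, let $\mathcal E_i$ be the event that no input from a source in $B(i,r_i/2)$ falls in the interval $[0,r_i/8]$ of our block. By (2), it has probability at least $3/4$. For a single target $i$, take $\theta_j=\chi\cdot(r_i/8-D(i,j))_+$ with $\chi$ a fair bit. On $\mathcal E_i$ the data are independent of $\chi$, so (1) gives $R(\mathcal H_d)\gtrsim r_i$.

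For general $\mu$ we use exponential shifts, as in Miller et al. (2013). Let $E_1,\dots,E_K$ be independent standard exponential variables, let $\ell=\ln(4K)$, and put
$$\theta_i=\max_k\Big\{\frac{r_k}{16}\min(1,E_k/\ell)-D(i,k)\Big\}.$$
By (2), $0\le\theta_i\le r_i/16$. Only indices $k$ with $D(i,k)\le r_k/16$ matter for $\theta_i$, and these have $r_i/2\le r_k\le2r_i$. If such an index also matters for $\theta_j$, then $D(i,j)\le r_i/4$ and $\theta_j\le r_i/8$. So on $\mathcal E_i$ the data are independent of $\theta_i$.

Except with probability $1/4$, no $E_k$ exceeds $\ell$. Then $\theta_i$ equals the maximum of the untruncated terms that matter. These terms are independent, and their distribution functions satisfy $F_k'\le(32\ell/r_i)(1-F_k)$. Their maximum therefore has density at most
$$\frac{32\ell}{r_i}\sum_k(1-F_k)\prod_{l\ne k}F_l\le\frac{32\ell}{r_i},$$
because the sum is the probability that exactly one term exceeds the given value. Hence $\mathrm E|\theta_i-\theta_i'|\gtrsim r_i/\ell$, and (1) finishes the proof. ■

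## 5. Bounds Using Signed Weights

We first bound the error obtained from given weights, and then show how to choose them.

### 5.1 Learning from a Weighted Sample

We use the following form of the offset Rademacher bound of Liang et al. (2015). It is proved in Appendix A.

**Lemma 6** *Let $x_1,\dots,x_n$ be independent draws from $P$, and let $\mathcal A$ be a class of sets of VC dimension at most $d$. Let $\gamma>0$, and let $b_1,\dots,b_n$ be functions with $|b_s|\le1/(2\gamma)$. For every $\lambda\ge1$, both*
$$\mathrm E\sup_{A\in\mathcal A}\sum_s\Big[P\big((b_s-\gamma b_s^2)1_A\big)-(b_s1_A)(x_s)\Big]\quad\text{and}\quad\mathrm E\sup_{A\in\mathcal A}\sum_s\Big[\big((b_s-\gamma b_s^2)1_A\big)(x_s)-P(b_s1_A)\Big]$$
*are $\lesssim d\lambda/\gamma+e^{-\lambda}\gamma\sum_sPb_s^2$.*

**Lemma 7** *Let $f\in\mathcal H$. Let $\langle x_s,y_s\rangle$ be independent examples with $x_s\sim P$ and $y_s=f_s(x_s)$, for arbitrary classifiers $f_s$. Given real weights $a_s$, put*
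$$q=\sum_sa_s^2,\qquad\bar a=\sum_sa_s,\qquad\bar f=\sum_sa_sf_s,\qquad\Delta=P(f-\bar f)^2+(1-\bar a)^2.$$
*The following hold for every $\lambda\ge1$.*

*(a) After some of the largest weights are set to zero, by a rule depending only on the weights, weighted ERM has expected error $\lesssim\Delta+d\lambda q+e^{-\lambda}$.*

*(b) If $e(f,f_s)\le\rho$ for all $s$, then a learner that knows only $\mathcal H$ and the weights has expected error $\lesssim\Delta+d\lambda q+\rho e^{-\lambda}$.*

**Proof:** Both claims are trivial if $q=0$ or $q>1/200$. Otherwise let $M=\lfloor1/(200q)\rfloor\ge1/(400q)$. Any $3M$ examples have total absolute weight at most $\sqrt{3Mq}\le1/8$. In particular, if there are at most $3M$ examples, then $\Delta\ge1/2$ and the claims are again trivial.

Set aside the $3M$ examples with largest $|a_s|$, and let $J$ index the rest. For $s\in J$ we have $|a_s|\le\sqrt{q/(3M)}\le12q$. Put $\gamma=1/(48q)$, and let $\mathcal A$ consist of the sets $\{h\ne f\}$ with $h\in\mathcal H$. In both parts, $A=\{\hat h\ne f\}$.

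(a) Run ERM on $J$, and let $b_s=a_sf_sf$. Comparing $\hat h$ with $f$ gives $\sum_J(b_s1_A)(x_s)\le0$. Pointwise,
$$\sum_J(b_s-\gamma b_s^2)\ge\tfrac34-|f-\bar f|\ge\tfrac12-(f-\bar f)^2.$$
So $P(A)/2-\Delta$ is at most the first supremum in Lemma 6, which proves (a).

(b) Apply Lemma 4 to $M$ of the examples set aside, obtaining $h_0$. Let $\rho'=\rho+e(f,h_0)$, so that $\mathrm E\rho'\lesssim\rho+dq$. Condition on $h_0$. Let $Q$ be the empirical distribution of the inputs of another $M$ examples set aside, and let $\hat h\in\mathcal H$ maximize
$$\sum_Ja_s\big(y_s-h_0(x_s)\big)h(x_s)+Q(h_0h).$$
To classify $x$, substitute it for a uniformly chosen one of the $M$ inputs of $Q$, compute $\hat h$, and output $\hat h(x)$. (Including the test point in the unlabeled term is a device from online regression; see Vovk, 2001.) The probability of error is then $\mathrm E\,Q(A)$.

Now let $b_s=a_s(f_s-h_0)f$, so that $|b_s|\le1/(2\gamma)$ for $s\in J$. Comparing $\hat h$ with $f$ gives
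$$\sum_J(b_s1_A)(x_s)+Q(fh_01_A)\le0.\tag{7}$$
Define
$$p=\sum_{s\notin J}b_s,\qquad\omega=\gamma\sum_Jb_s^2,\qquad\zeta=f\cdot\big(\bar f-f+(1-\bar a)h_0\big).$$
Then $|p|\le1/4$ and $0\le\omega\le1/12$. Also $P|p|\le\rho'$, $P\omega\le\rho'$ and $P\zeta^2\le2\Delta$. Pointwise,
$$\sum_J(b_s-\gamma b_s^2)=1-fh_0-p-\omega+\zeta\ \ge\ \phi-\zeta^2,$$
where $\phi=1-fh_0-p-\omega-\min(|\zeta|,1/4)$. This function satisfies $|\phi|\le3$, $\phi+fh_0\ge5/12$ and $P\phi^2\lesssim\rho'+\Delta$.

Apply the first bound of Lemma 6 to $(b_s)_{s\in J}$. Apply the second to the $M$ inputs of $Q$, with functions $\phi/M$ and parameter $M/36$. We obtain
$$P(\phi1_A)-2\Delta\le\sum_J(b_s1_A)(x_s)+G_1,\qquad Q\big((\phi-\tfrac14)1_A\big)\le P(\phi1_A)+G_2,$$
where $\mathrm E[G_1+G_2]\lesssim d\lambda q+e^{-\lambda}(\rho'+\Delta)$. Adding these inequalities to (7) gives $Q(A)/6\le2\Delta+G_1+G_2$. Taking expectations, and then averaging over $h_0$, proves (b). ■

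### 5.2 Choosing the Weights

To use Lemma 7(b) we need weights supported near their target. Fix $\kappa\le N$, write $r_i=r_i(\kappa)$, and let $T=2\log_2(2K)$. We start with the ball-growing argument of Leighton and Rao (1999).

**Lemma 8** *Given a set of sources with nonnegative masses and $\delta>0$, there are clusters within it, of diameter at most $T\delta$ and at mutual distance greater than $\delta$, that carry at least a quarter of the mass.*

**Proof:** Normalize the total mass to 1. Discard the sources of mass below $1/(2K)$, losing at most half. Pick a remaining source $i$. Take the least integer $k\ge0$ for which the remaining mass of $B(i,(k+1)\delta)$ is at most twice that of $B(i,k\delta)$. Then $k\le\log_2(2K)$. Make the remaining part of the smaller ball a cluster, delete the larger ball, and repeat. ■

For $r\in\{1,1/2,1/4,\dots\}$, say that source $i$ has *scale* $r$ if $r/2<r_i\le r$. The next lemma joins configurations from all scales at constant cost.

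**Lemma 9** *For each scale $r$, let $0<\delta_r\le r/2$, and take clusters of sources of that scale at mutual distance greater than $\delta_r$. For each such cluster $\Gamma$, let $(u_j^\Gamma)$ be a $\kappa$-spread configuration on $\Gamma^+=\{j:D(j,\Gamma)\le\delta_r/2\}$ with $\|u_j^\Gamma\|^2\le10\delta_r$. Then*
$$\sum_\Gamma\sum_{i\in\Gamma}\mu_i\|u_i^\Gamma\|^2\le256\,V(\kappa).$$

**Proof:** Let $\chi_\Gamma(j)=(1-2D(j,\Gamma)/\delta_r)_+$, and form the orthogonal sum $u_j=\bigoplus_\Gamma\chi_\Gamma(j)u_j^\Gamma$. The sets $\Gamma^+$ of one scale are disjoint. By (2), $j\in\Gamma^+$ implies $r/4<r_j\le5r/4$. So each $j$ lies in at most three of these sets. It follows that $\|u_j\|^2\le3$ and $\sum_jn_j\langle u_j,z\rangle^2\le3\kappa\|z\|^2$.

At most six clusters contribute to $\|u_i-u_j\|^2$. Since $|\chi_\Gamma(i)-\chi_\Gamma(j)|^2\le2D(i,j)/\delta_r$, each contributes at most $2D(i,j)+40D(i,j)$. Hence $(u_j/16)$ is a $\kappa$-spread configuration. ■

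**Lemma 10** *We have $U(\kappa)\lesssim T\,V(\kappa)$. Furthermore, there are real numbers $a_{ij}$, vanishing unless $D(i,j)\le(T+2)r_i$, such that every configuration $(F_j)$ satisfies*
$$\sum_i\mu_i\Big(\Big\|F_i-\sum_jn_ja_{ij}F_j\Big\|^2+\kappa\sum_jn_ja_{ij}^2\Big)\lesssim V(\kappa).\tag{8}$$

**Proof:** For the first claim, apply Lemma 8 at each scale with masses $\mu_i$ and $\delta_r=r/(8T)$. For $i\in\Gamma$ we have $\Gamma^+\subseteq B(i,r/4)$, so $n(\Gamma^+)<4\kappa/r$ by (2). The constant scalar configuration $u_j^\Gamma=\sqrt{\delta_r}$ is therefore $\kappa$-spread, and Lemma 9 gives the claim.

The left side of (8) is convex in $(a_{ij})$ and affine in the Gram matrix of $(F_j)$, which ranges over a compact convex set. By the minimax theorem, it suffices to find weights for one fixed configuration. Let $v_i$ be the minimum of the $i$th bracket in (8) over weights with the required support. We must show that $\sum_i\mu_iv_i\lesssim V(\kappa)$.

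Apply Lemma 8 at each scale with masses $\mu_iv_i$ and $\delta_r=r/2$. For a cluster $\Gamma$ of scale $r$, let $\Gamma^*=\{j:D(j,\Gamma)\le r\}$. For $i\in\Gamma$,
$$B(i,r_i)\subseteq\Gamma^*\subseteq B(i,(T+2)r_i).$$
Define
$$\Psi=\frac1\kappa\sum_{j\in\Gamma^*}n_jF_jF_j^\top,\qquad u_j^\Gamma=(I+\Psi)^{-1/2}F_j.$$
This is a $\kappa$-spread configuration on $\Gamma^*\supseteq\Gamma^+$, because $(I+\Psi)^{-1/2}$ is a contraction and $\Psi(I+\Psi)^{-1}\preceq I$.

By the ridge regression formula, $\|u_i^\Gamma\|^2$ is the minimum of the $i$th bracket over weights supported on $\Gamma^*$. For $i\in\Gamma$ it is thus at least $v_i$. It is also at most $2r_i$, as we see by giving weight $1/n(B(i,r_i))$ to each source in $B(i,r_i)$. Consequently $\|u_j^\Gamma\|^2\le4r+r/2\le10\delta_r$ on $\Gamma^+$. Lemma 9 now gives $\sum_i\mu_iv_i\le1024\,V(\kappa)$. ■

The clusters are needed only for the analysis. The weights themselves are found by minimizing the worst-case left side of (8) under the support constraint, which is a convex program.

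### 5.3 Completing the Main Theorem

**Proof:** (Theorem 3, upper bounds) Let $\kappa=d\lambda$. If $N<\kappa$, then $V(\kappa)=1$ bounds the risk of any learner. Otherwise, for target $i$, use the examples from $B(i,(T+2)r_i)$, and give each example of source $j$ the weight $a_{ij}$ from Lemma 10. Let $\Delta_i$ and $q_i$ be the resulting quantities in Lemma 7.

The vectors $F_j=(f_j/2,\,1/2)\in L^2(P)\oplus\mathbb R$ form a configuration, since $\|F_i-F_j\|^2=e(f_i,f_j)$. So (8) gives
$$\sum_i\mu_i(\Delta_i+d\lambda q_i)\lesssim V(d\lambda).$$
Lemma 7(a) now gives a weighted ERM with risk $\lesssim V(d\lambda)+e^{-\lambda}$. Lemma 7(b) gives a learner with risk
$$\lesssim V(d\lambda)+e^{-\lambda}T\,U(d\lambda)\lesssim(1+e^{-\lambda}T^2)\,V(d\lambda).$$
Since $T\asymp L^2$, the choice $\lambda=4\ln(2L)$ proves $R\lesssim V(d\ln(2L))$.

Finally, take $\lambda=L+\ln(1/V(dL))$. The lower bound of Section 3 gives
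$$e^{-\lambda}\le V(d\lambda)\le(\lambda/L)V(dL)\lesssim\lambda R,$$
and $R\lesssim V(dL)$ gives $\lambda\lesssim L+\ln(1/R)$. ■

Crammer et al. (2008) also allow sources outside $\mathcal H$. The upper bounds in terms of $V$ extend to that case with an added term of order $\sum_i\mu_i\inf_{h\in\mathcal H}e(f_i,h)$. One applies Lemma 7 with $f$ a nearly best approximation to $f_i$.

## 6. Illustration on the Hypercube

Let the sources be the $K=2^m$ points of $\{-1,1\}^m$, where $m$ is a large power of 4. Let $D(i,j)$ be the fraction of coordinates in which $i$ and $j$ differ. Give each source one example, and let $\mu$ be uniform. The statements below about weighted ERM hold for every class of VC dimension $d$, and the lower bounds allow the weights to depend on the unlabeled inputs.

**Theorem 11** *If $d=\sqrt K$, then $U(d)\asymp1$ and $R\asymp1/\log K$. Some weighted ERM has risk $\lesssim1/\log K$, while every weighted ERM with nonnegative weights has worst-case risk $\gtrsim1$.*

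**Proof:** A ball of radius $1/16$ contains at most $2^{0.34m}<d$ sources. So $U(d)\ge1/16$, and Theorem 5 gives $R\gtrsim1/m$.

Expand a $dm$-spread configuration in the Fourier basis, $u_j=\sum_S\hat u_S\prod_{b\in S}j_b$. The spread condition gives $\|\hat u_S\|^2\le dm/K$ for each $S$. Averaging the distance constraints over the edges of the cube gives $\sum_S|S|\,\|\hat u_S\|^2\le1/4$. Splitting at $|S|=m/16$, we get
$$V(dm)\le m2^{-0.16m}+4/m.$$
Theorem 3 with $\lambda=m$ gives a weighted ERM with risk $\lesssim1/m$.

For nonnegative weights, let $P$ be uniform on $d$ shattered points. ERM then takes a weighted vote at each point. Independently for each point $x$, choose a uniform sign $\varepsilon_x$ and a uniform subcube of codimension 22. Let $f_j(x)=\varepsilon_x$ if $j$ is in the subcube, and $f_j(x)=-\varepsilon_x$ otherwise. Adjacent sources disagree at $x$ with probability $22\cdot2^{-21}/m\le1/(2m)$. By Hoeffding's inequality and a union bound over edges, the promise fails with probability at most $mK\exp(-d/(2m^2))=o(1)$.

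Fix $i$ and $x$. With probability $1-o(1)$, no source in $B(i,1/16)$ draws $x$. Condition on inputs with this property. If $x$ receives no positive weight, the output is independent of $\varepsilon_x$ and errs at $x$ with probability $1/2$. Otherwise, condition further on $i$ lying in the subcube, which has probability $2^{-22}$. Each voter then lies in the subcube with probability at most $(15/16)^{22}<1/4$. By Markov's inequality, the correct label receives less than half the weight with probability at least $1/2$. The worst-case risk is therefore at least $2^{-23}-o(1)$. ■

So the logarithm in Theorem 5 is sharp, and negative weights are necessary for the ERM guarantee of Theorem 3. They do not suffice for optimality within a constant factor.

**Theorem 12** *If $d=K/\sqrt m$, then $R\to0$ as $m\to\infty$, while every weighted ERM has worst-case risk at least $1/16-o(1)$.*

**Proof:** Friedgut (1998) shows that a Boolean function of total influence at most $\tau$ agrees, outside an $\epsilon$ fraction of the cube, with a function of $2^{O(\tau/\epsilon)}$ coordinates. By the promise, the total influence of $j\mapsto f_j(x)$ has mean at most 1 over $x\sim P$. Fix $\epsilon>0$. With probability at least $1-\epsilon$ over $x$, this function is then $\epsilon$-close to a function of $k=k(\epsilon)$ coordinates.

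Set aside $M=\lceil d/\epsilon^2\rceil=o(K)$ examples. By VC theory, their inputs estimate all disagreements within $\mathcal H$ with expected uniform error $O(\epsilon)$. Consider every way of assigning a function of $k$ coordinates to each of these inputs. An assignment prescribes $M$ labels for each source $j$. Let $h_j\in\mathcal H$ fit these labels best, and call $(h_j)$ a candidate. By the triangle inequality, the best candidate has expected average error $O(\epsilon)$.

The logarithm of the number of candidates is at most $M(k\ln m+2^k)=o(K)$. By Hoeffding's inequality, the candidate with the fewest mistakes on the remaining examples has risk $O(\epsilon)+o(1)$. Hence $R\to0$.

For the lower bound, let $P$ be uniform on $d$ shattered points. Randomly assign a coordinate $b(x)$ to each point, using each coordinate exactly $d/m$ times. Put $f_j(x)=\varepsilon_xj_{b(x)}$, with independent uniform signs $\varepsilon_x$. Then $e(f_i,f_j)=D(i,j)$.

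Condition on the inputs and the weights. For at least half of the points $x$, the set $J_x$ of sources that drew $x$ has size at most $2\sqrt m$. Fix such a point, and define $z^i\in\{-1,1\}^m$ by
$$z^i_b=\operatorname{sign}\Big(\sum_{j\in J_x}a_{ij}\,j_b\Big),\qquad\operatorname{sign}(0)=1.$$
By Sauer's lemma for halfspaces, $z^i$ takes at most $(m+1)^{2\sqrt m}=2^{o(m)}$ values as $i$ varies. So all but an $o(1)$ fraction of the targets $i$ differ from $z^i$ in at least $m/4$ coordinates. If $b(x)$ is such a coordinate, the vote at $x$ is wrong or tied. In a tie, changing $\varepsilon_x$ leaves the objective unchanged, so the output errs with probability $1/2$. The risk is at least $\frac12\cdot\frac14\cdot\frac12-o(1)$. ■

We have not determined $R$ within a constant factor for general $D$. Nor do we know the exact worst-case loss of signed weights. It is unbounded by Theorem 12, and at most of order $\sqrt{\log K}+\ln(1/R)$ by Theorem 3.

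## Appendix A. Proof of Lemma 6

Let $\gamma_0=\gamma/4$ and $c_s=b_s-2\gamma_0b_s^2$. Then $c_s^2\le2b_s^2$, so
$$c_s+\gamma_0c_s^2\le b_s,\qquad c_s-\gamma_0c_s^2\ge b_s-\gamma b_s^2.$$
Use these inequalities in either supremum. By Jensen's inequality, replace each integral by evaluation at an independent copy $x_s'$ of $x_s$. The quadratic terms are now symmetric in $x_s$ and $x_s'$. Swapping the two according to independent uniform signs $\varepsilon_s$ bounds either expectation by
$$2\,\mathrm E\sup_{z\in\mathcal Z}\big(\langle\varepsilon,z\rangle-\gamma_0\|z\|^2\big),\qquad\mathcal Z=\big\{((c_s1_A)(x_s))_{s\le n}:A\in\mathcal A\big\}.$$

Condition on the inputs, and put $S=\sum_sc_s(x_s)^2$. Haussler (1995) shows that, under any probability measure, a class of VC dimension $d$ has an $L^1$ cover of radius $\epsilon\le1$ and size at most $(C/\epsilon)^d$. Apply this with masses proportional to $c_s(x_s)^2$. The logarithm of the Euclidean covering number of $\mathcal Z$ at radius $t$ is then $\lesssim d\ln(2+S/t^2)$.

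Take such a cover $\mathcal Z_0\subseteq\mathcal Z$ at radius $t_0=\sqrt d/\gamma$, and let $z'$ be the point of $\mathcal Z_0$ nearest to $z$. Since $\|z\|^2\ge\|z'\|^2/2-t_0^2$, the supremum is at most
$$\max_{z'\in\mathcal Z_0}\Big(\langle\varepsilon,z'\rangle-\frac{\gamma_0}2\|z'\|^2\Big)+\gamma_0t_0^2+\sup_{z\in\mathcal Z}\langle\varepsilon,z-z'\rangle.$$
The first term has expectation at most $\ln|\mathcal Z_0|/\gamma_0$, because $\mathrm E\exp(\gamma_0\langle\varepsilon,z'\rangle-\gamma_0^2\|z'\|^2/2)\le1$. By Dudley's entropy bound, the last term has expectation $\lesssim\int_0^{t_0}\sqrt{d\ln(2+S/t^2)}\,dt$. All three terms are thus $\lesssim(d/\gamma)\ln(2+\gamma^2S/d)$ in expectation over the signs.

The lemma follows from $\ln(2+y)\le\lambda+1+ye^{-\lambda}$ and $\mathrm ES\le2\sum_sPb_s^2$. ■

## References

S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.

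S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

K. Crammer, M. Kearns, and J. Wortman. Learning from multiple sources. *Journal of Machine Learning Research*, 9:1757–1774, 2008.

M. Even, L. Massoulié, and K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097, 2022.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1):27–35, 1998.

S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 50(6), 2022.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

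D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 46(4), 2018.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37(3):337–354, 1999.

G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Symposium on Parallelism in Algorithms and Architectures*, 2013.

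V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.
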